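\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\lot}{\mathsf{lot}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\ind}{\mathbf{1}}

\title{The Minimax Regret of Online Reinforcement Learning\\ Against an Arbitrary Opponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax regret of online reinforcement learning (RL) in a fixed finite-horizon Markov decision process is known for every sample size. Far less is known when the environment is also steered by an opponent that the learner neither controls nor observes, and the learner is asked to earn the value of the resulting Markov game. The standard upper bound for this problem grows like $K^{2/3}$ in the number $K$ of episodes, while the lower bound is the single-agent one, of order $\sqrt K$.

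We show that both exponents are correct, each in its own range. Up to logarithmic factors, regret
\[
\min\Big\{HK,\ \big(H^5SAK^2\big)^{1/3},\ \sqrt{H^4S^2AK}\Big\}
\]
is achievable with $S$ states, $A$ learner actions and horizon $H$, however many actions the opponent has. For $S\ge H\gtrsim\log S$, we prove a lower bound that matches it in all four parameters when $K\le S^4A/H$ or $K\ge H^4S^4A$, and to within a factor $H^{1/3}$ in between. In particular, the single-agent rate is unattainable even as a leading term, and even if the opponent's actions are revealed. The lower bound rests on a game in which an opponent makes the learner explore the same states again and again. The $\sqrt K$ upper bound replaces optimism with a fixed-point forecast of the environment, and is not computationally efficient.
\end{abstract}

\section{Introduction}

An agent in online RL must earn reward while it is still finding out how its environment works. If the environment is a fixed Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, the cost of doing so is well understood. \citet{zhang2024settling} proved that the minimax regret over $K$ episodes is
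\begin{equation}\label{eq:mdp}
\widetilde\Theta\big(\min\{HK,\sqrt{H^3SAK}\}\big)\qquad\text{for every }K\ge1 .
\end{equation}

Many environments are not fixed. They contain other agents, or hidden disturbances, whose behavior changes over time and may react to the learner. The classical model is a Markov game \citep{shapley1953}, with all such influences gathered into one opponent. The classical goal, going back at least to \citet{brafman2002}, is to earn the \emph{value} of the game, namely, the most that a player who knew the game could guarantee. An MDP is the special case in which the opponent has one action. This paper asks what replaces \eqref{eq:mdp} in general.

\subsection{Inadequacy of prior art: an unresolved exponent}

\paragraph{Minimax lower bound.}
To our knowledge, the only lower bound available for this problem is \eqref{eq:mdp}, inherited from MDPs \citep{domingues2021}. It leaves open whether an opponent costs anything at all.

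\paragraph{Prior upper bounds.}
When the opponent's actions are observed, $\sqrt K$ regret is attainable at a price polynomial in their number $B$ \citep{wei2017,xie2020}. This number is exponential in the number of agents that make up the opponent. \citet{tian2021} removed both the observation requirement and the dependence on $B$, with regret $\widetilde O((H^6SAK^2)^{1/3})$, and left open whether the exponent $2/3$ can be improved. \citet{liu2026} obtained rates that improve when the opponent varies little, but their worst case remains $K^{2/3}$.

The work closest to ours is \citet{appel2025}. They obtained $\mathrm{poly}(S,A,H)\sqrt K$ regret, without computational efficiency, for robust MDPs in which nature's choice is constrained separately at each state-action pair. None of these upper bounds was known to be tight; see Table~\ref{tab}.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
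\toprule
Result & Regret & Setting & Shown optimal for\\
\midrule
\textbf{Theorem~\ref{thm:small}} & $(H^5SAK^2)^{1/3}$ & unobserved opponent & $K\le S^4A/H$\\
\textbf{Theorem~\ref{thm:large}} & $\sqrt{H^4S^2AK}$ & unobserved opponent & $K\ge H^4S^4A$\\
\citet{tian2021} & $(H^6SAK^2)^{1/3}$ & unobserved opponent & --\\
\citet{appel2025} & $\mathrm{poly}(S,A,H)\sqrt K$ & robust MDP & --\\
\citet{xie2020} & $\mathrm{poly}(S,A,B,H)\sqrt K$ & observed opponent & --\\
\citet{zhang2024settling} & $\sqrt{H^3SAK}$ & no opponent & all $K$\\
\bottomrule
\end{tabular}
\caption{Regret against the value of the game. Logarithmic factors and the trivial cap $HK$ are omitted. The first two optimality claims assume $S\ge H\gtrsim\log S$.}\label{tab}
\end{table}

\paragraph{Comparison with other settings.}
If one algorithm controls both players, an $\varepsilon$-equilibrium of a zero-sum game can be learned from $\mathrm{poly}(H)\,S(A+B)/\varepsilon^2$ samples, up to logarithms \citep{bai2020,jin2021,li2022}. Together with \eqref{eq:mdp}, this suggests that the answer here should be $\mathrm{poly}(H)\sqrt{SAK}$. We show that it is not.

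\subsection{A preview of the main results}

The quantity $\Reg(K)$, defined in \eqref{eq:regret}, is the amount by which the learner's total reward falls short of $K$ times the value of the game.

\subsubsection{Upper bounds}

Both bounds hold for every game and every adaptive, history-dependent opponent.

\begin{theorem}\label{thm:small}
For any $K\ge1$ and $0<\delta<1$, with probability at least $1-\delta$, Algorithm~1 satisfies
\[
\Reg(K)\lesssim\min\Big\{HK,\ \Big(H^5SAK^2\log^2\frac{4HK}{\delta}\Big)^{1/3}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:large}
For any $K\ge1$, Algorithm~2 satisfies
$\E[\Reg(K)]\le49\sqrt{H^4S^2AK\log(3AHK)}$.
\end{theorem}

Algorithm~1 is model-free. It stores $O(HSA)$ numbers and solves one scalar equation per step. Algorithm~2 stores a number of weights exponential in $S$, so its guarantee is purely statistical.

\subsubsection{Lower bounds}

Let $\mathfrak R(K)$ be the infimum over algorithms of the supremum, over games and opponents, of $\E[\Reg(K)]$.

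\begin{theorem}\label{thm:lower}
Let $S\ge128$, $A\ge2$ and $H\ge4\log_2S$. For every $K\ge1$,
\begin{equation}\label{eq:lb1}
\mathfrak R(K)\gtrsim\frac1{\log S}\min\Big\{HK,\ (H^5SAK^2)^{1/3},\ \sqrt{H^3S^2AK}\Big\}.
\end{equation}
If in addition $S\ge H$ and $K\ge HS^4A$, then
\begin{equation}\label{eq:lb2}
\mathfrak R(K)\gtrsim\frac1{\log^{3/2}S}\min\Big\{(H^4SAK^2)^{1/3},\ \sqrt{H^4S^2AK}\Big\}.
\end{equation}
Both bounds hold even if the learner knows the rewards and observes the opponent's actions.
\end{theorem}

\begin{corollary}\label{cor}
Let $S\ge128$, $A\ge2$ and $S\ge H\ge4\log_2S$. If $K\le S^4A/H$ or $K\ge H^4S^4A$, then
\[
\mathfrak R(K)=\widetilde\Theta\Big(\min\Big\{HK,\ (H^5SAK^2)^{1/3},\ \sqrt{H^4S^2AK}\Big\}\Big).
\]
For all other $K$, the same holds up to an additional factor of at most $H^{1/3}$.
\end{corollary}
\begin{proof}
Write $R_1=(H^5SAK^2)^{1/3}$ and $R_2=\sqrt{H^4S^2AK}$. For the upper bound, run the better of the two algorithms, with $\delta=1/(2K)$ in the first. For the lower bound, note that
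\[
R_1\le\frac{R_2}{H^{1/2}}\iff K\le\frac{S^4A}H,\qquad
\frac{R_1}{H^{1/3}}\le\frac{R_2}{H^{1/2}}\iff K\le HS^4A,\qquad
R_2\le\frac{R_1}{H^{1/3}}\iff K\ge H^4S^4A .
\]
Apply \eqref{eq:lb1} for $K\le HS^4A$ and \eqref{eq:lb2} otherwise.
\end{proof}

The dependence on $S$, $A$ and $K$ is thus determined for every sample size. The exponent $2/3$ of \citet{tian2021} is a feature of the problem, and it persists for about $S^4A$ episodes. After that the regret grows like $\sqrt K$, but it exceeds the single-agent rate by a factor of order $\sqrt{HS}$.

\subsection{Related works}

\paragraph{Stronger benchmarks.}
Competing with the best policy in hindsight against a changing opponent can require a number of episodes exponential in $H$ \citep{tian2021,liu2022}. This is the reason for using the value of the game as the benchmark.

\paragraph{Sources of our techniques.}
Algorithm~1 follows V-learning \citep{bai2020,jin2021,tian2021} in running an adversarial bandit algorithm at each state. Its local learner is log-barrier mirror descent, as studied by \citet{wei2018}. Its variance argument is a pathwise version of the telescoping used by \citet{zhang2024settling}.

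Algorithm~2 uses defensive forecasting \citep{vovk2005}. The idea of letting robust hypotheses bet against a forecast, and of planning in that forecast, is due to \citet{appel2025}. We combine it with Exp3 estimates \citep{auer2002}, an optimistic tilt of exponential weights \citep{zhang2022feel}, and log-barrier exploration over occupancy measures \citep{foster2021,levy2023}. Our contribution here is a system of bets that handles mixed strategies and attains the optimal dependence on $S$, $A$ and $H$.

The lower bound uses the bandit argument of \citet{auer2002} as a subroutine. The game built around it is, to our knowledge, new.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\Delta(\mathcal X)$ for the set of distributions on $\mathcal X$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, while $\widetilde O$ and $\widetilde\Theta$ also hide logarithmic factors.

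\section{Problem formulation}

\paragraph{Markov games.}
A game has a state space $\cS$ of size $S$, a learner action set $\cA=[A]$, a finite opponent action set of arbitrary size, a horizon $H$ and an initial state $s_1$. If actions $(a,b)$ are played in state $s$ at step $h$, a reward and next state $(r,s')\in[0,1]\times\cS$ are drawn from a distribution depending only on $(h,s,a,b)$. We write $\E_{h,s,a,b}$ for the corresponding expectation.

\paragraph{Value function.}
Set $V^\star_{H+1}=0$ and
\[
V_h^\star(s)=\max_{\mu\in\Delta(\cA)}\min_b\sum_a\mu(a)\,\E_{h,s,a,b}\big[r+V^\star_{h+1}(s')\big].
\]
Let $\mu_h^\star(\cdot\,|\,s)$ attain the maximum, so that
\begin{equation}\label{eq:bellman}
\sum_a\mu_h^\star(a\,|\,s)\,\E_{h,s,a,b}\big[r+V^\star_{h+1}(s')-V^\star_h(s)\big]\ge0\qquad\text{for all }h,s,b .
\end{equation}

\paragraph{Protocol and performance metric.}
Play lasts for $K$ episodes. At step $h$ of episode $k$, in state $s_h^k$, the players choose $a_h^k$ and $b_h^k$ simultaneously. The opponent knows the game, the learner's algorithm and everything that has happened so far. The learner knows only $(S,A,H,K)$. It observes its reward $r_h^k$ and the next state, but not $b_h^k$. Its regret is
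\begin{equation}\label{eq:regret}
\Reg(K)=\sum_{k=1}^K\Big(V_1^\star(s_1)-\sum_{h=1}^Hr_h^k\Big).
\end{equation}

\section{Two algorithms}

\subsection{Algorithm 1: V-learning with descending levels}

Set
\[
\iota=\log\frac{4HK}\delta,\quad
\varepsilon=\min\Big\{H,\Big(\frac{H^5SA\iota^2}K\Big)^{1/3}\Big\},\quad
\sigma=\frac\varepsilon H,\quad \lambda=\frac\varepsilon{H^2},\quad
\eta=\frac\lambda{8\iota},\quad z_0=2A\iota .
\]
Each pair $(s,h)$ keeps a level $V_h(s)$, initially $H$. It also keeps its own vector $y\in\mathbb R^A$ and scalar $z$, initially $y\equiv A$ and $z=0$. Put $V_{H+1}=0$. On a visit to $(s,h)$, the learner proceeds as follows.
\begin{enumerate}
\item Play $a$ with probability $1/y(a)$, observe $(r,s')$, and set $D=r+V_{h+1}(s')-V_h(s)$.
\item Multiply the coordinate $y(a)$ by $1-\eta D$.
\item Find the unique $\zeta>-\min_{a'}y(a')$ with $\sum_{a'}1/(y(a')+\zeta)=1$. Add $\zeta$ to $z$ and to every coordinate of $y$.
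\item If $z\le-z_0$, set $V_h(s)\leftarrow\max\{V_h(s)-\sigma,0\}$. If $|z|\ge z_0$, reset $y\equiv A$ and $z=0$.
\end{enumerate}
Since $|D|\le2H$ and $\eta\le1/(8H)$, we always have $|\eta D|\le1/4$. The visits to $(s,h)$ between two resets form a \emph{phase}. A phase ends \emph{high} if $z\ge z_0$ and \emph{low} if $z\le-z_0$.

\subsection{Algorithm 2: planning in a fixed-point forecast}\label{sec:alg2}

For this algorithm, set
\[
L=\log(3AHK),\qquad\lambda=\min\Big\{1,\sqrt{\tfrac{L}{H^2AK}}\Big\},\qquad\kappa=45\lambda H^2,\qquad\tau=\frac1{3H^2K}.
\]
At step $h=1$, sums and conditions over states refer to $s_1$ alone.

\paragraph{Forecasts and planning.}
Let $\mathcal D$ consist of the distributions $(1-\tau)p+\tau\,\mathrm{Unif}$ on outcomes $o=(r,s')\in\{0,1\}\times\cS$, with $p$ arbitrary. A \emph{forecast} $P$ is an MDP with $P_h(\cdot\,|\,s,a)\in\mathcal D$ for all $(h,s,a)$. For a Markov policy $\mu$, let $\cV_P(\mu)$ be its value in $P$, and let $d_h^\mu(s)$ and $d_h^\mu(s,a)$ be its visitation probabilities in $P$. The policy associated with $P$ is
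\begin{equation}\label{eq:plan}
\pi=\arg\max_\mu\Big\{\cV_P(\mu)+\kappa\sum_{h,s,a}\log d_h^\mu(s,a)\Big\}.
\end{equation}

\paragraph{Experts.}
Let $\mathcal G=\frac1K\mathbb Z\cap[-H,H]$. An \emph{expert} is a pair $(w,\alpha)$. Here $w=(v,v')\in\mathcal G^\cS\times\mathcal G^\cS$ guesses the values at two consecutive steps, and $\alpha\in\cA^\cS$ names one action per state. There are at most $e^{2SL}$ experts. Each step $h$ keeps its own distribution $q_h$ over experts, initially uniform. Define
\[
D_w(s,o)=r+v'(s')-v(s)\in[-3H,3H],\qquad\mu_{h,w}(a\,|\,s)=q_h\big(\alpha(s)=a\,\big|\,w\big).
\]

\paragraph{Bets.}
Given $P$ and its policy $\pi$, define
\begin{gather*}
\xi_{h,w}(s)=\max\Big\{0,\,-\sum_a\mu_{h,w}(a\,|\,s)\,\E_{o\sim P_h(\cdot|s,a)}D_w(s,o)\Big\},\qquad
\rho_{h,w}(s)=\sum_a\frac{\mu_{h,w}(a\,|\,s)}{\pi_h(a\,|\,s)}\ge1,\\
\beta_{h,w}(s)=\frac{\xi_{h,w}(s)}{90H^2\rho_{h,w}(s)},\qquad
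c_{h,w}=\sum_sd_h^\pi(s)\,\frac{\xi_{h,w}(s)^2}{180H^2\rho_{h,w}(s)} .
\end{gather*}
Thus $\xi$ measures how far the forecast falls short of what $w$ expects, and $\beta$ is the size of the bet that $w$ places against it. On a transition $(s,a,o)$ at step $h$, with any $r\in[0,1]$, the expert gains
\begin{equation}\label{eq:gain}
x_h(w,\alpha;s,a,o)=c_{h,w}+\beta_{h,w}(s)\Big(3H-\frac{\ind\{\alpha(s)=a\}}{\pi_h(a\,|\,s)}\big(3H-D_w(s,o)\big)\Big).
\end{equation}
Finally, put
\[
Z_h(s,a,o)=\sum_{w,\alpha}q_h(w,\alpha)\,e^{x_h(w,\alpha;s,a,o)},\qquad g_h(s,a,o)=Z_h(s,a,o)-1-\lambda r .
\]
Let $U_h(s)$ be the expectation of $g_h+\dots+g_H$ when $\pi$ is run in $P$ from $(s,h)$, and let $U_{H+1}=0$. All these quantities depend on $P$. We call $P$ \emph{stable} if every $P_h(\cdot\,|\,s,a)$ maximizes the mean of $g_h(s,a,o)+U_{h+1}(s')$ over $\mathcal D$.

\paragraph{The procedure.}
In episode $k$, choose a stable forecast $P^k$, say the lexicographically smallest, and play its policy $\pi^k$. Then, for each $h$, multiply $q_h(w,\alpha)$ by $e^{x_h}/Z_h$, evaluated at the observed step-$h$ transition. Lemma~\ref{lem:fixed} shows that this is well defined.

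\section{Key technical ideas}

This section is informal, and the proofs do not rely on it.

\subsection{The barrier: values that keep falling}

In an MDP, a state whose value has been estimated to accuracy $\varepsilon$ needs no further exploration. Against an opponent, observations certify only \emph{upper} bounds on values, because a state may pay well merely because the opponent is generous there. The opponent can lower the payoff of a state by $\varepsilon$ at a time and compensate the learner on the way to it. Each decrease raises a new question: does some action in this state \emph{guarantee} the previous level? A learner that maintains upper confidence bounds answers about $1/\varepsilon$ such questions per state, each at a cost of $A/\varepsilon^2$ visits. This is the source of $K^{2/3}$.

\subsection{Our approach}

\paragraph{Making every question matter.}
We arrange that at each level, exactly one of about $SA$ state-action pairs gives a positive answer. The good policy must be able to reach each of these pairs, so each needs a private route. A butterfly network of width about $S$ holds about $S/\log S$ disjoint routes. The learner therefore repeats its whole search until either the levels or the routes run out. These two limits produce the exponents $2/3$ and $1/2$.

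\paragraph{Decoys.}
A part of the game can imitate this entire process out of pure generosity, without using up any route. Hiding the real part among about $H$ imitations, and doing so about $H$ times, gives the last factor of $\sqrt H$ in \eqref{eq:lb2}.

\paragraph{Giving up optimism.}
The values contain only $\widetilde O(HS)$ bits, so the opponent cannot pose meaningful questions indefinitely. Algorithm~2 exploits this by allowing its forecast to be too pessimistic. Whenever that happens, the experts holding the true values gain weight, which they can do only so often. The real environment need not resemble the forecast, or even be Markov. Stability says that the forecast is already the worst environment for the one payoff $\sum_hg_h$ that the analysis needs.

\section{Proof of Theorem~\ref{thm:small}}

Since $\Reg(K)\le HK$ always holds, we may assume $\varepsilon=(H^5SA\iota^2/K)^{1/3}$. Let $V_h^k$ denote the levels at the start of episode $k$. The quantity computed at step $h$ is then $D_h^k=r_h^k+V_{h+1}^k(s_{h+1}^k)-V_h^k(s_h^k)$.

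\paragraph{Step 1: approximate optimism.}
\begin{lemma}\label{lem:opt}
With probability at least $1-\delta/2$, we have $V_1^k(s_1)\ge V_1^\star(s_1)-9\varepsilon/8$ for all $k$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:opt}.\end{proof}

\paragraph{Step 2: the cost of a phase.}
\begin{lemma}\label{lem:phase}
With probability at least $1-\delta/2$, the sum of $D+\eta D^2$ over a phase is nonnegative for every phase that ends high, and is at least $-6A\iota/\eta$ for every other phase, finished or not.
\end{lemma}
\begin{proof}See Appendix~\ref{app:phase}.\end{proof}

At level zero we have $D\ge0$, hence $\zeta\ge0$, and no phase ends low. So each pair $(s,h)$ has at most $\lceil H/\sigma\rce+1\le3H/\sigma$ phases that do not end high. Put
\[
\Gamma=SH\cdot\frac{3H}\sigma\cdot\frac{6A\iota}\eta=\frac{144H^5SA\iota^2}{\varepsilon^2},\qquad Q=\sum_{k,h}(D_h^k)^2 .
\]
By Lemma~\ref{lem:phase}, any weights $\omega_h^k\in[0,1]$ that are constant on each phase satisfy
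\begin{equation}\label{eq:weighted}
-\sum_{k,h}\omega_h^kD_h^k\le\eta Q+\Gamma .
\end{equation}

\paragraph{Step 3: bounding the aggregate variance.}
Fix an episode and abbreviate $V_h=V_h^k(s_h^k)$. Since $D_h-r_h=V_{h+1}-V_h$,
\[
\sum_h(D_h-r_h)^2=-V_1^2+2\sum_hV_h(r_h-D_h)\le2H^2-2\sum_hV_hD_h .
\]
Use $D_h^2\le2(D_h-r_h)^2+2$, sum over episodes, and apply \eqref{eq:weighted} with $\omega_h^k=V_h^k(s_h^k)/H$. This gives $Q\le6H^2K+4H(\eta Q+\Gamma)$. Since $4H\eta\le1/2$, we obtain $Q\le12H^2K+8H\Gamma$.

\paragraph{Step 4: combining the bounds.}
By telescoping and \eqref{eq:weighted} with $\omega\equiv1$,
\[
\sum_k\Big(V_1^k(s_1)-\sum_hr_h^k\Big)=-\sum_{k,h}D_h^k\le\eta Q+\Gamma\le\tfrac32\varepsilon K+2\Gamma .
\]
Together with Lemma~\ref{lem:opt}, this yields $\Reg(K)\le3\varepsilon K+2\Gamma=291\,\varepsilon K$. \qed

\section{Proof of Theorem~\ref{thm:large}}

If $L>H^2AK$, the claimed bound exceeds $HK$. We may therefore assume $\lambda=\sqrt{L/(H^2AK)}$.

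Since $\xi\le3H$ and $\rho\ge1$, we have $\beta\le1/(30H)$ and $c\le1/20$. The bracket in \eqref{eq:gain} is at most $3H$. Hence $x_h\le0.15$ and $g_h\in[-2,1]$. A superscript $k$ marks a quantity of episode $k$, evaluated at the observed transition where appropriate.

\paragraph{Step 1: the forecast dominates the real environment.}
\begin{lemma}\label{lem:fixed}
The maximizer in \eqref{eq:plan} is unique and strictly positive, and a stable forecast exists. Against any opponent, conditionally on the past episodes,
\[
\E\Big[\sum_hg_h^k\Big]\le U_1^k(s_1)+\frac1K .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

\paragraph{Step 2: bets do not pay in the forecast.}
Fix $P$, $h$, $w$ and $s$. Draw $a\sim\pi_h(\cdot\,|\,s)$ and $o\sim P_h(\cdot\,|\,s,a)$, and independently draw $\alpha\sim q_h(\cdot\,|\,w)$. Let $Y$ be the bracket in \eqref{eq:gain}. Since $0\le3H-D_w\le6H$,
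\[
\E Y=\sum_a\mu_{h,w}(a\,|\,s)\,\E_{o\sim P_h(\cdot|s,a)}D_w(s,o),\qquad
\E Y^2\le9H^2+36H^2\rho\le45H^2\rho .
\]
The inequality $e^t\le1+t+t^2$ holds for $t\le1$, and $\beta\,\E Y=-\beta\xi$. Therefore
\[
\E e^{\beta Y}\le1-\beta\xi+45H^2\rho\beta^2=1-\frac{\xi^2}{180H^2\rho}.
\]
Averaging over $s\sim d_h^\pi$ and over $w$ shows that the mean of $Z_h$ in the forecast is at most $\sum_wq_h(w)e^{c_{h,w}}(1-c_{h,w})\le1$. Hence $U_1(s_1)\le-\lambda\cV_P(\pi)$. Lemma~\ref{lem:fixed} and $\log Z\le Z-1$ now give
\begin{equation}\label{eq:Zupper}
\E\sum_{k,h}\log Z_h^k\le1+\lambda\,\E\sum_k\Big(\sum_hr_h^k-\cV_{P^k}(\pi^k)\Big).
\end{equation}

\paragraph{Step 3: the true values do not lose their bets.}
Let $v_{H+1}=0$, and for $h\le H$ let
\[
v_h(s)=\frac{\lfloor KV_h^\star(s)\rfloor-(H-h)}K\in\mathcal G,\qquad w_h=(v_h,v_{h+1}).
\]
Then $v_h\le V_h^\star-(H-h)/K$ and $v_{h+1}\ge V^\star_{h+1}-(H-h)/K$. So \eqref{eq:bellman} holds with $v$ in place of $V^\star$. Also, $v_1(s_1)\ge V_1^\star(s_1)-H/K$.

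The normalizers of exponential weights telescope, so that for every $h$ and $\alpha$,
\[
\sum_k\log Z_h^k\ge\sum_kx_h^k(w_h,\alpha)-2SL .
\]
Average this over $\alpha$ drawn from $\prod_s\mu_h^\star(\cdot\,|\,s)$, which replaces the indicator in \eqref{eq:gain} with $\mu_h^\star(a\,|\,s)$. Condition on the history up to the current state $s$ and on the opponent's current action $b$. The learner's action still has law $\pi_h^k(\cdot\,|\,s)$. The averaged bracket therefore has conditional mean $\sum_a\mu_h^\star(a\,|\,s)\E_{h,s,a,b}D_{w_h}\ge0$. Since $\beta\ge0$ is determined by the conditioning,
\begin{equation}\label{eq:Zlower}
\E\sum_{k,h}\log Z_h^k\ge\E\sum_{k,h}c^k_{h,w_h}-2HSL .
\end{equation}

\paragraph{Step 4: the tilt $c$ pays for pessimism.}
Fix a forecast $P$. Let $\mu$ be the policy with $\mu_h=\mu_{h,w_h}$, and write $\xi_h,\rho_h$ for $\xi_{h,w_h},\rho_{h,w_h}$. Telescoping along a trajectory of $\mu$ in $P$, and then applying the AM--GM inequality, we get
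\[
v_1(s_1)-\cV_P(\mu)\le\sum_{h,s}d_h^\mu(s)\xi_h(s)
\le\frac1\lambda\sum_hc_{h,w_h}+45\lambda H^2\sum_{h,s}\frac{d_h^\mu(s)^2\rho_h(s)}{d_h^\pi(s)} .
\]
Since $d_h^\mu(s)\le1$, the last term is at most $\kappa\sum_{h,s,a}d_h^\mu(s,a)/d_h^\pi(s,a)$. The occupancy measures of $P$ form a convex set on which $\cV_P$ is linear. First-order optimality in \eqref{eq:plan} thus gives
\[
\cV_P(\mu)-\cV_P(\pi)+\kappa\sum_{h,s,a}\frac{d_h^\mu(s,a)}{d_h^\pi(s,a)}\le\kappa HSA .
\]
Adding the two inequalities yields
\begin{equation}\label{eq:pess}
v_1(s_1)-\cV_P(\pi)\le\frac1\lambda\sum_hc_{h,w_h}+\kappa HSA .
\end{equation}

\paragraph{Step 5: combining the bounds.}
Sum \eqref{eq:pess} over the episodes and apply \eqref{eq:Zlower}, then \eqref{eq:Zupper}. The forecast values cancel, leaving
\[
\E[\Reg(K)]\le H+\frac{2HSL+1}\lambda+45\lambda H^3SAK\le49H^2S\sqrt{AKL}.
\]
This proves the theorem. \qed

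\section{Proof of Theorem~\ref{thm:lower}}

Let $W=2^d$ be the largest power of two not exceeding $S/4$. Then $d\ge5$, and $n=\lfloor H/(4(d+2))\rfloor\ge1$. Fix positive integers $M,\ell,T$ and a power of two $J$ such that
\[
M\ell\le n,\qquad M\le S/4,\qquad 4\le J\le W/d .
\]
Put $I=\lceil M/2\rce$ and $K_0=MJT/4$. Define a gap $\gamma$, and levels $\theta_{i,j}$ for $i\in[I]$ and $j\in[J]$, by
\[
\gamma=\min\Big\{\sqrt{\frac{\ell WA}{6144\,T}},\ \frac1{2\big((I-1)J+J/\ell+1\big)}\Big\},\qquad
\theta_{i,j}=\frac34-(i-1)J\gamma-(j-1)\frac\gamma\ell .
\]
Both $\theta_{i,j}$ and $\theta_{i,j}-\gamma$ lie in $[1/4,3/4]$.

\subsection{The hard instance}

\paragraph{Rewards.}
There are two absorbing states, $\win$ and $\lose$. The only nonzero reward is $1$, paid at $\win$ in each of the last $\lfloor H/2\rfloor$ steps. The transition $\lot(p)$ leads to $\win$ with probability $p$, and to $\lose$ otherwise.

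\paragraph{Butterflies.}
A butterfly has $d+1$ layers, numbered $0,\dots,d$, each with node set $\{0,1\}^d$. A node in layer $t<d$ has two children, obtained by overwriting its $(t+1)$st bit. The parity of the learner's action selects a child. Each node of layer $0$ is joined to each \emph{leaf}, or node of layer $d$, by a unique path. The \emph{roots} $1,\dots,J$ are the nodes of layer $0$ whose first $d-\log_2J$ bits vanish.

\begin{lemma}\label{lem:paths}
Fix one path from each of the roots $1,\dots,j-1$ to a leaf. At least $W/2$ of the paths from root $j$ share no node with them.
\end{lemma}
\begin{proof}
Write $J=2^e$. If the longest common suffix of two roots has length $c<e$, their paths meet exactly when their leaves agree in the first $d-c$ bits. Each such root thus excludes $2^c$ leaves, and there are $2^{e-c-1}$ such roots. At most $e2^{e-1}\le dJ/2\le W/2$ leaves are excluded in all.
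\end{proof}

\paragraph{Layout.}
Step $1$ is followed by $M$ consecutive \emph{modules}. Each consists of one gate step and then $\ell$ consecutive butterflies. Alongside the modules run $I$ \emph{lanes}, each with one state per step. A lane's state at the gate step of module $m$ is its $m$th \emph{gate}. Every other lane state leads to the next state of its lane, and the last one leads to $\lose$.

At most $W+I+2\le S$ states are needed at any step. The modules occupy at most $M\ell(d+2)\le H/4$ steps, so every trajectory is absorbed in time for the rewards.

\paragraph{Hidden parameters.}
Draw distinct modules $m_1,\dots,m_I$ uniformly at random. Independently, for each $i\in[I]$ and each butterfly of \emph{every} module, draw $J$ \emph{needles} one after another. Needle $j$ is a (leaf, action) pair, and \emph{path $j$} joins root $j$ to that leaf. Needle $j$ is uniform among the pairs for which path $j$ avoids paths $1,\dots,j-1$. By Lemma~\ref{lem:paths}, there are at least $WA/2$ such pairs.

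\paragraph{Transitions.}
The opponent's actions are $b_0$ and the pairs $(i,j)\in[I]\times[J+1]$. Under action $(i,j)$, needles and paths refer to those drawn for $i$. The modules $m_1,\dots,m_{i-1}$ are called \emph{retired}, and the nodes on paths $1,\dots,j-1$ are called \emph{closed}.
\begin{enumerate}
\item At $s_1$, action $b_0$ leads to $\lot(1/2)$, and action $(i,j)$ leads to lane $i$.
\item At gate $m$ of lane $i$, under $(i,j)$, an even learner action continues along the lane. An odd action \emph{enters} module $m$, with the following effect.
\begin{itemize}
\item If $m$ is retired, go to $\lose$.
\item Otherwise, if $j=J+1$, go to $\lot(1/2)$ when $m=m_i$, and to $\lose$ when $m\ne m_i$.
\item Otherwise, go to $\lot(1-\theta_{i,j})$ or to root $j$ of the module's first butterfly, with probability $1/2$ each.
\end{itemize}
\item Consider a node that is not closed, in a module that is not retired, under $(i,j)$ with $j\le J$.
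\begin{itemize}
\item If it is not a leaf, go to the selected child. If that child is closed, go to $\lot(\theta_{i,j}-\gamma)$ instead.
\item If it is a leaf, \emph{stop} with probability $1/\ell$. Stopping leads to $\lot(\theta_{i,j})$ if the leaf and the learner's action form needle $j$, and to $\lot(\theta_{i,j}-\gamma)$ if not. Without a stop, go to root $j$ of the module's next butterfly, or to $\lot(\theta_{i,j})$ after the last one.
\end{itemize}
\item Every other combination of a gate or a node with an opponent action leads to $\win$.
\end{enumerate}

\paragraph{The opponent.}
The first $IK_0$ episodes are split into $I$ \emph{epochs} of length $K_0$. Afterwards the opponent plays $b_0$. In epoch $i$ it sends the learner to lane $i$. At the gate and nodes of module $m$ it plays $(i,j)$ with
\[
j=\min\{J+1,\ 1+\lfloor C_m/T\rfloor\},
\]
where $C_m$ counts the earlier episodes of this epoch that entered $m$. The at most $T$ episodes that enter $m$ under a given $j\le J$ form a \emph{round}. The module is \emph{exhausted} once $j=J+1$.

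These actions are known functions of the learner's own history, so observing them reveals nothing. Rule~4 is never invoked against this opponent.

\subsection{Analysis}

\paragraph{Step 1: the value of the game.}
\begin{lemma}\label{lem:value}
For all hidden parameters, some deterministic policy reaches $\win$ with probability at least $1/2$ against every opponent. Hence $V_1^\star(s_1)\ge\lfloor H/2\rfloor/2$.
\end{lemma}
\begin{proof}
In lane $i$, the policy enters module $m_i$. In that module, it follows the paths drawn for $i$ and plays their needles. Disjointness makes this well defined. Define a function $\psi$ by
\begin{itemize}
\item $\psi=1$ at $\win$;
\item $\psi=1/2$ at $s_1$, and on lane $i$ up to and including gate $m_i$;
\item $\psi=\theta_{i,j}$ on each path $j$ drawn for $i$ in module $m_i$;
\item $\psi=0$ elsewhere.
\end{itemize}
It suffices to show that under this policy, no opponent action decreases $\psi$ in expectation. This is clear under rule~4, at $s_1$, and before gate $m_i$ of lane $i$. At that gate it follows from $\frac12(1-\theta_{i,j})+\frac12\theta_{i,j}=\frac12$, or from the use of $\lot(1/2)$ if $j=J+1$.

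Now take a node on path $j^*$ drawn for $i^*$ in module $m_{i^*}$, and an action $(i,j)$ to which rule~3 applies. The module is not retired and the node is not closed, which leaves two cases.

\emph{Case $i=i^*$ and $j\le j^*$.} The next node on the path is not closed. At the leaf, the expected next value of $\psi$ is $\theta_{i,j^*}$ if $j=j^*$. It is $\theta_{i,j}-\gamma/\ell\ge\theta_{i,j^*}$ if $j<j^*$.

\emph{Case $i<i^*$.} Every lottery in rule~3 wins with probability at least
\[
\theta_{i,j}-\gamma\ge\theta_{i^*,j}+(J-1)\gamma\ge\theta_{i^*,1}.
\]
This handles nodes other than leaves. At the leaf, root $j$ of the next butterfly has $\psi=\theta_{i^*,j}$. So the expected next value is at least $\theta_{i^*,j}+(J-1)\gamma/\ell\ge\theta_{i^*,1}\ge\theta_{i^*,j^*}$.
\end{proof}

\paragraph{Step 2: regret decomposition.}
In each of the first $IK_0$ episodes, charge the learner
\begin{itemize}
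\item $1/2$ for a deterministic move from a lane to $\lose$;
\item $\gamma$ for selecting a closed child;
\item $\gamma/\ell$ for each visit to a leaf at which it does not play the current needle.
\end{itemize}
Let $\Lambda_k\ge0$ be the total charge in episode $k$. Assign nominal values $1/2$ to $s_1$ and the lanes, $\theta_{i,j}$ to the nodes of the entered module, $1$ to $\win$ and $0$ to $\lose$. The charge at each step equals the expected decrease in nominal value. Hence episode $k$ reaches $\win$ with probability $1/2-\E\Lambda_k$. By Lemma~\ref{lem:value}, whenever $K\ge IK_0$,
\begin{equation}\label{eq:charge}
\E[\Reg(K)]\ge\lfloor H/2\rfloor\sum_{k\le IK_0}\E\Lambda_k .
\end{equation}
Here and below, expectations also average over the hidden parameters.

\paragraph{Step 3: the real module stays hidden.}
Fix an epoch $i$, and condition on $m_1,\dots,m_{i-1}$ and on all earlier epochs. Then $m_i$ is uniform over the $M-i+1\ge M/2$ modules that are not retired, and is independent of the needles drawn for $i$.

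Define the \emph{virtual} epoch by letting every exhausted module lead to $\lose$, including $m_i$. Denote its charges by $\Lambda_k'$. The virtual epoch is independent of $m_i$, and can be coupled to agree with the true epoch until $m_i$ is exhausted. At most $K_0/(JT)=M/4$ modules are ever exhausted. Therefore
\begin{equation}\label{eq:virtual}
\E\Lambda_k\ge\E\big[\Lambda_k'\,\ind\{m_i\text{ is not exhausted before episode }k\}\big]\ge\tfrac12\E\Lambda_k' .
\end{equation}

\paragraph{Step 4: needles are rarely played.}
Work in the virtual epoch, and fix a butterfly and a round $j$ of its module. Condition on the history up to the first entry in that round, on the first $j-1$ needles of this butterfly, and on the needles of all other butterflies. No transition so far has depended on this butterfly's needles $j,\dots,J$. So needle $j$ is uniform over a set of $n_0\ge WA/2\ge32$ pairs.

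Let $\mathbb P_x$ be the law of the play from now until the round or the epoch ends, when this needle is $x$. Let $\mathbb P_0$ be the law when every stop in this butterfly leads to $\lot(\theta_{i,j}-\gamma)$. Let $N_x\le T$ count the plays of $x$ in this period. The two laws differ only when $x$ is played. By fact (F4) of Appendix~\ref{app:facts}, $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_x)\le6\gamma^2\,\E_0[N_x]/\ell$. Pinsker's inequality, Jensen's inequality and $\sum_xN_x\le T$ now give
\[
\frac1{n_0}\sum_x\E_xN_x\le\frac T{n_0}+T\sqrt{\frac{3\gamma^2T}{\ell n_0}}\le\frac T{32}+\frac T{32}=\frac T{16}.
\]
Each module has at most one unfinished round, so at most $K_0/T+M\le2K_0/T$ rounds begin. Let $N^k$ count the current needles played in episode $k$. Summing over the epoch, we obtain
\[
\sum_k\E N^k\le\ell\cdot\frac{2K_0}T\cdot\frac T{16}=\frac{\ell K_0}8 .
\]

\paragraph{Step 5: the loss in an epoch.}
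The quantity $\Lambda'_k+\gamma N^k/\ell$ charges $\gamma/\ell$ at \emph{every} leaf. From a root with $t$ butterflies remaining, its expected future total is at least $\gamma(1-(1-1/\ell)^t)$. This follows by induction on $t$, since the learner either selects a closed child and pays $\gamma$, or pays $\gamma/\ell$ and continues with probability $1-1/\ell$. For $t=\ell$ the bound is at least $\gamma/2$.

In each virtual episode, the learner either pays $1/2$, or enters a module and reaches its first root with probability $1/2$. Hence $\E[\Lambda'_k+\gamma N^k/\ell]\ge\gamma/4$. By Step~4, the expected virtual charges of an epoch sum to at least $\gamma K_0/8$. Then \eqref{eq:charge} and \eqref{eq:virtual} give
\[
\E[\Reg(K)]\ge\lfloor H/2\rfloor\,\gamma IK_0/16 .
\]
Suppose $IMJ\le4K$, and take $T=\lfloor4K/(IMJ)\rfloor$, so that $K/2\le IK_0\le K$. Some value of the hidden parameters is at least as hard as the average, whence
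\begin{equation}\label{eq:master}
\mathfrak R(K)\gtrsim HK\min\Big\{\sqrt{\frac{\ell WAM^2J}K},\ \frac1{(M-1)J+J/\ell+1}\Big\}.
\end{equation}

\paragraph{Step 6: choosing the parameters.}
In both cases below, $J$ is the largest power of two not exceeding $\max\{4,J_0\}$. Recall that $W$ is of order $S$ and $n$ is of order $H/\log S$.

For \eqref{eq:lb1}, take $M=1$, $\ell=n$ and
\[
J_0=\min\Big\{\frac Wd,\ \Big(\frac{nK}{WA}\Big)^{1/3},\ \frac K{nWA}\Big\}.
\]
Then $J\le4K$. Both terms of the minimum in \eqref{eq:master} are at least a constant times
\[
\min\Big\{1,\ \Big(\frac{n^2WA}K\Big)^{1/3},\ \sqrt{\frac{nW^2A}{dK}}\Big\},
\]
which proves \eqref{eq:lb1}.

For \eqref{eq:lb2}, take $M=n\le S/4$ and $\ell=1$. Put $X=K/(WAn^4)$, which is at least $1$ by assumption, and let $J_0=\min\{W/d,X^{1/3}\}$. Then $J\le4X^{1/3}$ and $IMJ\le4n^2X\le4K$. Both terms of the minimum in \eqref{eq:master} are at least a constant times
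\[
\min\Big\{\Big(\frac{nWA}K\Big)^{1/3},\ \sqrt{\frac{n^2W^2A}{dK}}\Big\},
\]
which proves \eqref{eq:lb2}. \qed

\section{Extensions}

\subsection{Observed opponents with few actions}
For $M=1$, the hard instance uses only $J+2$ opponent actions. Suppose the opponent has $B\ge6$ actions and the learner observes them. Replacing $W/d$ with $\min\{W/d,B-2\}$ in the first choice of $J_0$ shows, under the assumptions of \eqref{eq:lb1}, that the minimax regret is at least a constant times
\[
\frac1{\log S}\min\Big\{HK,\ (H^5SAK^2)^{1/3},\ \sqrt{H^3SA\min\{S,B\}K}\Big\}.
\]
So for $B\le S$ and large $K$, the regret must scale with $\sqrt{AB}$. The dependence on $A+B$ that is achievable in self-play does not carry over to an arbitrary opponent.

\subsection{Robust MDPs with time-varying nature}
Suppose that at each visit, nature picks a transition law from an unknown finite family, and that the benchmark is the robust optimal value. If nature moves before seeing the learner's action, this is our model. If it moves afterwards, this is again our model, with opponent actions that map the learner's action to a law. Theorems~\ref{thm:small} and~\ref{thm:large} therefore cover both versions.

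Theorem~\ref{thm:lower} covers both as well. The policy of Lemma~\ref{lem:value} is deterministic, so it loses nothing when its action is seen. Corollary~\ref{cor} thus also describes the minimax regret of robust MDPs of the kind studied by \citet{appel2025}.

\subsection{A stronger benchmark for oblivious opponents}
Suppose that the opponent fixes Markov policies $\nu^1,\dots,\nu^K$ in advance. The interaction is then also a play of the game in which its actions at $(s,h)$ are the $K$ mixtures $\nu_h^k(\cdot\,|\,s)$. Our algorithms do not refer to the opponent's action set. Hence Theorems~\ref{thm:small} and~\ref{thm:large} hold with $V_1^\star(s_1)$ replaced by the value of this restricted game, which can only be larger. A benchmark of this kind was introduced by \citet{liu2026}. Theorem~\ref{thm:large} attains $\sqrt K$ regret against it, however much the policies vary.

\section{Discussion}

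In an MDP, a single $\sqrt K$ rate describes the minimax regret as soon as learning is possible. Against an opponent there are two rates: a long initial period of $K^{2/3}$ growth, followed by $\sqrt K$ growth with a coefficient linear in $S$.

Two questions remain open. First, for $S^4A/H<K<H^4S^4A$, our bounds differ by a factor of up to $H^{1/3}$. We also do not determine the exact power of $H$ for large $K$ when $S<H$. Second, Algorithm~1 is efficient and is optimal for $K\le S^4A/H$, whereas Algorithm~2 is not efficient. We do not know whether a polynomial-time algorithm can achieve $\mathrm{poly}(S,A,H)\sqrt K$ regret against an unobserved opponent.

\appendix

\section{Preliminary facts}\label{app:facts}

We use the following standard results.
\begin{itemize}
\item[(F1)] \emph{Hoeffding's lemma.} If $G\in[0,H]$, then $\log\E e^{-\lambda G}\le-\lambda\E G+\lambda^2H^2/8$.
\item[(F2)] \emph{Ville's inequality.} A nonnegative supermartingale that starts at $1$ ever reaches $x>0$ with probability at most $1/x$.
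\item[(F3)] \emph{Kakutani's theorem.} A correspondence from a nonempty compact convex subset of Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point.
\item[(F4)] \emph{Relative entropy.} KL divergence obeys the chain rule and is jointly convex. Total variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality). The divergence from $\mathrm{Bernoulli}(\theta-\gamma)$ to $\mathrm{Bernoulli}(\theta)$ is at most $\gamma^2/(\theta(1-\theta))$, and hence at most $6\gamma^2$ for $\theta\in[1/4,3/4]$.
\end{itemize}

\section{Proofs of auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

Define risk-averse values by $\widetilde V_{H+1}=0$ and
\begin{equation}\label{eq:risk}
e^{-\lambda\widetilde V_h(s)}=\max_b\sum_a\mu_h^\star(a\,|\,s)\,\E_{h,s,a,b}\,e^{-\lambda(r+\widetilde V_{h+1}(s'))}.
\end{equation}
Then $e^{-\lambda\widetilde V_1(s_1)}=\E e^{-\lambda G}$, where $G$ is the total reward of $\mu^\star$ against the maximizing actions. By \eqref{eq:bellman}, $\E G\ge V_1^\star(s_1)$. So (F1) gives $\widetilde V_1(s_1)\ge V_1^\star(s_1)-\varepsilon/8$.

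Define the \emph{floors} $F_h=\widetilde V_h-(H-h+1)\sigma$. Since $H\sigma=\varepsilon$, it suffices to show that no level ever falls below its floor. The initial levels do not. The first violation must come from a phase at some $(s,h)$ that ends low and has $V_h(s)\le F_h(s)+\sigma$.

Consider any phase that begins at such a level. Until the first violation we have $V_{h+1}\ge F_{h+1}$, and hence $D\ge r+\widetilde V_{h+1}(s')-\widetilde V_h(s)$. Write $\mu^\star=\mu_h^\star(\cdot\,|\,s)$. By \eqref{eq:risk},
\begin{equation}\label{eq:exp}
\sum_a\mu^\star(a)\,\E_{h,s,a,b}\big[e^{-\lambda D}-1\big]\le0\qquad\text{for every }b .
\end{equation}
Let $X$ be the running sum, over the visits of this phase, of $\eta\mu^\star(a)y(a)D$. Here $a$ is the action played, and $y$ is taken before the update. The update rule maintains
\[
0<\sum_a\mu^\star(a)y(a)=A+z-X .
\]
A low ending therefore forces $X\le A-z_0$. Stop the process when this inequality first holds, when the phase ends, or at the first violation, whichever comes first. Before then, $\sum_a\mu^\star(a)y(a)\le2z_0$, so that $t_a=\mu^\star(a)y(a)/(2z_0)$ lies in $[0,1]$.

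At each visit, the process $\exp(-\lambda X/(2\eta z_0))$ is multiplied by $e^{-t_a\lambda D}$. By convexity, this is at most $1+t_a(e^{-\lambda D}-1)$. Action $a$ has probability $1/y(a)$, so \eqref{eq:exp} shows that the stopped process is a supermartingale. By (F2), $X$ reaches $A-z_0\le-z_0/2$ with probability at most $e^{-\lambda/(4\eta)}=e^{-2\iota}$.

A phase can begin at any of $HK$ steps, and $HKe^{-2\iota}\le\delta/2$. A union bound completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:phase}}\label{app:phase}

At any visit, let $\widetilde y$ be the vector after step~2 of Algorithm~1. Since $\sum_a1/y(a)=1$ before the visit, we have $\min_a\widetilde y(a)\le5A/4$. Since $\widetilde y>0$, we have $\zeta\le A$. Hence $|\zeta|\le2A$, and $|z|\le z_0+2A$ at all times.

With probability at least $1-\delta/2$, each of the $HK$ actions played had probability at least $\delta/(2AHK)$. On this event, consider the last time in the phase that action $a$ was played, if there is one. Since then, $y(a)$ has changed only through $z$. So throughout the phase,
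\begin{equation}\label{eq:ybound}
y(a)\le\frac54\cdot\frac{2AHK}\delta+2(z_0+2A)=A\Big(\frac58e^\iota+4\iota+4\Big)\le Ae^{2\iota},
\end{equation}
where the last step uses $e^\iota\ge4$.

Let $\Phi=\sum_a\log y(a)$. The concave function $t\mapsto\sum_a\log(\widetilde y(a)+t)-t$ is maximized at $t=\zeta$. Comparing with $t=0$ gives
\[
\Phi_{\mathrm{new}}-\zeta\ge\Phi_{\mathrm{old}}+\log(1-\eta D).
\]
Sum this over a phase. Use $-\log(1-t)\le t+t^2$ for $|t|\le1/2$, and note that by \eqref{eq:ybound} the total increase of $\Phi$ is at most $2A\iota=z_0$. We obtain
\[
\eta\sum(D+\eta D^2)\ge z_{\mathrm{final}}-z_0 .
\]
The right-hand side is nonnegative if the phase ends high. Otherwise it is at least $-2z_0-2A\ge-6A\iota$. \qed

\subsection{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

Every forecast has full support, so every state at steps $h\ge2$ has positive probability under every policy. Policies thus correspond bijectively to occupancy measures. The objective in \eqref{eq:plan} is strictly concave in the occupancy measure, and is finite exactly when the policy is strictly positive. Its exponential is jointly continuous in $(P,\mu)$ on a compact set. It follows that the maximizer exists, is unique and strictly positive, and depends continuously on $P$.

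Consequently $g$ and $U$ are continuous in $P$. Map $P$ to the set of forecasts $P'$ such that each $P'_h(\cdot\,|\,s,a)$ maximizes the mean of $g_h(s,a,o)+U_{h+1}(s')$ over $\mathcal D$, with $g$ and $U$ computed from $P$. This correspondence satisfies the hypotheses of (F3). Its fixed points are the stable forecasts, and they form a nonempty compact set.

Let $P$ be stable. Each $P_h(\cdot\,|\,s,a)$ puts mass at least $1-\tau$ on outcomes that maximize $g_h+U_{h+1}$. This function takes values in $[-2H,H]$. Hence, for every $o=(r,s')\in\{0,1\}\times\cS$,
\[
g_h(s,a,o)+U_{h+1}(s')\le\E_{P_h(\cdot|s,a)}\big[g_h+U_{h+1}\big]+3H\tau .
\]
The left-hand side is convex in $r$, so the inequality extends to all $r\in[0,1]$. It therefore holds for the real outcome, whatever the opponent does. Averaging the right-hand side over $a\sim\pi_h(\cdot\,|\,s)$ gives $U_h(s)+3H\tau$. Summing over the $H$ steps and using $3H^2\tau=1/K$ proves the claim. \qed

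\end{document}
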